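\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Q}{\mathsf Q}
\newcommand{\G}{\mathsf G}
\newcommand{\T}{\mathsf T}
\newcommand{\cost}{\mathcal C}
\newcommand{\worst}{\mathcal D}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\un}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sharp Limits of Guided Forgetting in SMC Diffusion Sampling}
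\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for diffusion samplers guided by Sequential Monte Carlo (SMC) rely on guided
forgetting: the forward-smoothing kernels should attenuate errors made early in the trajectory.
We determine how much forgetting can be guaranteed. For contractive reverse dynamics in any
dimension, and for arbitrary bounded potentials, we identify the worst-case forgetting rate in
terms of the guidance cost, the negative logarithm of the normalizing constant. If selection
times are $\Delta$ apart and the cost per step $c$ is large, this rate has exact order
$c^{1/(2\kappa)}\rme^{-c/\kappa}$, where $\kappa=\sinh^2(\Delta/2)$. Refining the selection grid
produces a phase transition in the cost per unit time $\nu$. For $\nu\le1$ the rate tends to
$1-\nu$. For $\nu>1$ it collapses to $\exp\{-(R_\nu^2+o(1))/\Delta\}$, where $R_\nu$ is the
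largest zero of the Hermite function of order $\nu$. These rates are attained by scalar Gaussian
data with the exact score and a double-well potential. The matching guarantees follow from a
dimension-free comparison between forward-smoothing kernels and a scalar autoregression.
\end{abstract}

\section{Introduction}

A pretrained diffusion model can be steered at inference time by running many reverse
trajectories and resampling them according to a sequence of potentials
\citep{trippe2023,wu2023,cardoso2024}. Each stage of such a sampler makes errors, because the
score is learned, the dynamics are discretized and the population is finite. Without guidance,
the reverse dynamics forget these errors \citep{strasman2026unguided}.

\citet{strasman2026} extend this mechanism to the guided setting. They propagate all local errors
through the forward-smoothing kernels, and prove that these kernels contract for every
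dissipative score and all positive bounded potentials (their Proposition~3.4). The resulting
coefficients $\Gamma_{k,N}$ multiply every term of their error bound (their Theorem~3.6). These
coefficients are constructed for a fixed horizon and fixed potentials, and they can grow
exponentially with the horizon (Appendix~\ref{app:harris}). How much attenuation could
\emph{any} analysis guarantee?

The answer must depend on the strength of the guidance. We measure it by the continuation
function, that is, the expected product of the normalized potentials, which also underlies the
constants of \citet{strasman2026}. We call its negative logarithm the \emph{cost}. Filtering
theory gives some positive forgetting rate when the likelihoods are not too small
\citep{douc2009}. To our knowledge, the best possible rate was not known, nor whether it
deteriorates with the dimension. We settle both questions for contractive proposals.

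\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{An obstruction to guided forgetting.}
With standard Gaussian data and the exact score, one potential, applied repeatedly, preserves
the sign of the state for a time exponential in $1/\Delta$, where $\Delta$ is the spacing of the
selection grid. An early score error then reaches the output, and the Monte Carlo variance grows
linearly with the number of steps.

\item \textbf{A dimension-free converse.}
We bound the memory of every guided chain with Lipschitz Euler proposals by an explicit
functional of a scalar autoregression. The potentials need no regularity, convexity or positive
lower bound.

\item \textbf{Exact worst-case rates.}
The example and the converse match. On a fixed grid they give the forgetting rate up to a
constant factor. On fine grids they locate a phase transition at one unit of cost per unit of
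time, and give the asymptotic rate on both sides of it.
\end{itemize}

\section{Guided diffusion kernels and the cost of guidance}

\subsection{Score-based proposals}

\paragraph{Euler blocks.}
For the variance-preserving diffusion with unit noise schedule, a reverse Euler step of size $h$
at noise level $u$ has transition $\mathcal N(F(x),2hI_d)$, where
$F(x)=x+h(x+2\mathrm s_\theta(x,u))$ and $\mathrm s_\theta$ is the learned score. A mutation
kernel composes $J$ such steps.

More generally, we call $\Q$ an \emph{Euler block with parameters $(a,\sigma)$} if it is the
composition of kernels $\mathcal N(F_j(x),\sigma_j^2I_d)$, $j=1,\dots,J$, where $F_j$ is
$a_j$-Lipschitz, $a_j,\sigma_j>0$, and
\begin{equation}\label{eq:block}
a=A_0,\qquad \sigma^2=\sum_{j=1}^J A_j^2\sigma_j^2,\qquad A_j:=\prod_{i=j+1}^J a_i .
\end{equation}

\begin{assumption}[Contractive proposals]\label{ass:contr}
For some $\Delta>0$, the kernels $\Q_1,\dots,\Q_N$ are Euler blocks with parameters
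$a=\rme^{-\Delta}$ and $\sigma^2=1-\rme^{-2\Delta}$. We write $T:=N\Delta$.
\end{assumption}

The value of $\sigma$ only fixes the unit of length. If the Euler maps are
$(1-\gamma h)$-Lipschitz, with $0<\gamma h<1$, the assumption holds with
$\Delta=-J\log(1-\gamma h)$ once lengths are divided by $\{\gamma(1-\gamma h/2)\}^{-1/2}$. Thus
$\Delta$ is the spacing of the selection grid, measured in relaxation times.

\paragraph{The Gaussian model.}
Take $\pi_{\rm data}=\mathcal N(0,1)$ and the exact score $-x$. For $0<h<1$, this model satisfies
Assumption~3.1 and the step-size condition of \citet{strasman2026}. Here $\gamma=1$, and in the
above units every block equals
\begin{equation}\label{eq:AR}
\Q(x,\cdot)=\mathcal N(\rme^{-\Delta}x,\,1-\rme^{-2\Delta}).
\end{equation}
Every $\Delta>0$ is obtained for every $J$ by taking $h=1-\rme^{-\Delta/J}$. The exact reverse
kernel over a time $\Delta$ is also \eqref{eq:AR}.

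\subsection{Forward-smoothing kernels, memory and cost}

Let $g_0,\dots,g_{N-1}:\R^d\to(0,1]$ be measurable potentials, and let $(X_k)$ be the chain with
kernels $(\Q_k)$. The continuation functions and forward-smoothing kernels are
\[
\beta_k(x):=\E\Big[\prod_{j=k}^{N-1}g_j(X_j)\,\Big|\,X_k=x\Big],\qquad
\G_{k:N}\psi(x):=\frac{\E\big[\psi(X_N)\prod_{j=k}^{N-1}g_j(X_j)\,\big|\,X_k=x\big]}{\beta_k(x)} .
\]
For two initial states $x,y$, define the \emph{memory} and the \emph{cost} by
\[
D_N(x,y):=\frac12\sup_{|\psi|\le1}|\G_{0:N}\psi(x)-\G_{0:N}\psi(y)|,\qquad
\cost_N(x,y):=-\log\sqrt{\beta_0(x)\beta_0(y)} .
\]
The memory is a total-variation distance and lies in $[0,1]$. Later starting times are covered by
relabeling. In the unguided Gaussian model, $D_N(z,-z)=U(z,T)$ for $z\ge0$, where
\[
U(z,t):=2\Phi\Big(\frac{z}{\sqrt{\rme^{2t}-1}}\Big)-1
\]
and $\Phi$ is the standard normal distribution function. This decays like $\rme^{-T}$.

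\paragraph{Worst-case memory.}
We study
\[
\worst_N(c,\Delta):=\sup\big\{D_N(x,y):\ \|x-y\|\le2,\ \ \cost_N(x,y)\le cN\big\}.
\]
The supremum runs over all dimensions, all proposals satisfying Assumption~\ref{ass:contr}, all
potentials and all $x,y$.

\section{Limits of forgetting in diffusion-based SMC}

\subsection{A double-well potential}

In the Gaussian model, fix $R>0$, $1\le n\le N-1$ and $\eta\in[0,1]$, and set
\begin{equation}\label{eq:well}
g_k(x)=\un_{\{|x|\ge R\}}+\eta\un_{\{|x|<R\}}\quad\text{for }1\le k\le n,
\qquad g_k\equiv1\quad\text{otherwise}.
\end{equation}
For $\eta>0$, all hypotheses of Proposition~3.4 of \citet{strasman2026} hold. We compute at
$\eta=0$. This loses nothing: at fixed $N$ the memory is continuous in $\eta$ and the cost is
nonincreasing in $\eta$, so the case $\eta=0$ gives valid lower bounds on $\worst_N$.

\begin{proposition}[Memory of the double well]\label{prop:well}
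Let $\eta=0$ and $L:=R^2/\sinh\Delta$. Then
\begin{align}
D_N(1,-1)&\ge\tanh\Big(\frac{R}{2\sinh\Delta}\Big)\,\{\tanh(L/2)\}^{n-1}\,
U\big(R,(N-n)\Delta\big),\label{eq:wellmem}\\
\cost_N(1,-1)&\le-\log\PP(X_1\ge R,\dots,X_n\ge R\mid X_0=1).\label{eq:wellcost}
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:well}. Each guided step loses at most a fraction $2\rme^{-L}$
of the sign correlation, since a change of sign requires crossing $(-R,R)$ between two selection
times.

\subsection{Comparison with a scalar chain}

One might expect high dimension, nonlinear dynamics or moving potentials to preserve memory at a
much lower cost. The next inequality rules this out.

\begin{theorem}[Scalar comparison]\label{thm:comp}
Let $1\le n\le N$. Suppose that $\Q_k$ is an Euler block with parameters
$(\bar a_k,\bar\sigma_k)$ for $1\le k\le n$; the remaining Markov kernels are arbitrary. Let
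$Z_0=\|x-y\|/2$ and $Z_k=\bar a_kZ_{k-1}+\bar\sigma_k\xi_k$, with $\xi_k$ independent standard
normal variables. Then, for all potentials and every real $m\ge1$,
\begin{equation}\label{eq:comp}
D_N(x,y)^m\le\rme^{\cost_N(x,y)}\,
\E\prod_{k=1}^n\Big(1-\rme^{-2\bar a_kZ_{k-1}Z_k/\bar\sigma_k^2}\Big)_+^m .
\end{equation}
In particular, under Assumption~\ref{ass:contr},
\begin{equation}\label{eq:m1}
D_N(x,y)\le\rme^{\cost_N(x,y)}\,U\big(\|x-y\|/2,\,T\big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:comp}. Bound \eqref{eq:m1} is an equality in the unguided
Gaussian model, but it gives no decay once the cost exceeds $T$. The exponent $m$ removes this
restriction. Under Assumption~\ref{ass:contr} and for $m=\rme^L$, the $k$th factor in
\eqref{eq:comp} is a smoothed indicator of $\{Z_{k-1}Z_k\ge R^2\}$. The expectation then behaves
like the probability in \eqref{eq:wellcost}.

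\subsection{Worst-case forgetting rates}

\begin{theorem}[Fixed selection grid]\label{thm:fixed}
Fix $\Delta>0$, and set $\kappa:=\sinh^2(\Delta/2)$ and $r(c):=c^{1/(2\kappa)}\rme^{-c/\kappa}$.
There is $C\ge2$, depending only on $\Delta$, such that
\begin{equation}\label{eq:fixed}
\tfrac12\exp\{-CNr(c)\}\le\worst_N(c,\Delta)\le\exp\{-Nr(c)/C\}
\qquad\text{whenever } C\le c\le N .
\end{equation}
Consequently, for $c_N\ge0$, we have $\worst_N(c_N,\Delta)\to0$ if and only if
\[
c_N-\kappa\log N-\tfrac12\log\log N\longrightarrow-\infty .
\]
\end{theorem}

Samplers often resample at every numerical step, so that $\Delta$ is small. We then count cost
and forgetting per unit of time, through the rate
\[
\rho_\Delta(\nu):=\liminf_{N\to\infty}\ -\frac1{N\Delta}\log\worst_N(\nu\Delta,\Delta).
\]
For $\nu\ge1$, let $H_\nu$ be the Hermite function, the solution of $H''-zH'=-\nu H$ with
$H_\nu(z)\sim z^\nu$ as $z\to+\infty$. Let $R_\nu$ be its largest real zero. For instance,
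$R_1=0$, $R_2=1$ and $R_3=\sqrt3$.

\begin{theorem}[Phase transition on fine grids]\label{thm:fine}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $0\le\nu\le1$, then $\rho_\Delta(\nu)\ge1-\nu$ for every $\Delta>0$, and
$\rho_\Delta(\nu)\to1-\nu$ as $\Delta\to0$.
\item If $\nu>1$, then $\Delta\log\rho_\Delta(\nu)\to-R_\nu^2<0$ as $\Delta\to0$.
\end{enumerate}
\end{theorem}

In both theorems, the lower bounds on the memory are realized by \eqref{eq:well}. They therefore
constrain every forgetting estimate made under the hypotheses of \citet{strasman2026}.

\begin{proof}[Sketch of proof]
Complete proofs are in Appendix~\ref{app:rates}.

\emph{Lower bounds.} We apply Proposition~\ref{prop:well} with the largest affordable $R$. On a
fixed grid, staying above $R$ costs at most $\kappa L+\frac12\log L+O(1)$ per step. On any grid,
staying above $R_\nu$ costs asymptotically at most $\nu$ per unit time. When $\nu\le1$, we apply
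a narrow double well during a fraction of the horizon close to $\nu$.

\emph{Upper bounds.} We control the expectation in \eqref{eq:comp} by a scalar Lyapunov function,
namely $\rme^{z^2/4}$ on a fixed grid and a modified Hermite function on fine grids. We take $m$
just large enough to offset the cost. The forgetting rate is then at least of order $1/m$.
\end{proof}

\subsection{Interpretation and consequences for the sampler}

\paragraph{The best grid-uniform inequality.}
Proposition~3.4 of \citet{strasman2026} measures the initial discrepancy with the weight
$1+\|x\|^2/\beta_0(x)$. A close variant holds with the unguided forgetting rate, whatever the
potentials and the dimension. However, any reduction in the power of $1/\beta_0$ reduces the rate
proportionally.

\begin{corollary}\label{cor:form}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Under Assumption~\ref{ass:contr}, for all probability measures $\mu_1,\mu_2$,
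\[
|\mu_1\G_{0:N}-\mu_2\G_{0:N}|(\R^d)\le\frac1{\sqrt{2\pi(\rme^{2T}-1)}}
\int\frac{1+\|x\|^2}{\beta_0(x)}\,|\mu_1-\mu_2|(\rmd x).
\]
\item Let $q,\rho\ge0$. There is a finite $C$ such that
$D_N(x,y)\le C\rme^{q\,\cost_N(x,y)-\rho T}$ for all $\Delta$, all $N$, all models satisfying
Assumption~\ref{ass:contr} and all $\|x-y\|\le2$, if and only if $\rho\le\min(q,1)$.
\end{enumerate}
\end{corollary}

\paragraph{Errors that reach the output.}
Consider the Gaussian model with exact reverse kernels, initial law $\mathcal N(0,1)$, and the
potentials \eqref{eq:well} with $n=N-1$. Let $\phi_k$ be the law of $X_k$ tilted by
$\prod_{j<k}g_j(X_j)$. The target is $\phi_N$, and $\phi_N[\sgn]=0$ by symmetry.

\begin{proposition}\label{prop:errors}
Let $\chi:=\{\tanh(L/2)\}^{N-2}U(R,\Delta)$ and $\varepsilon>0$. For all small enough $\eta>0$:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item \emph{Score error.} Adding the constant $\varepsilon$ to the score during the first block
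changes $\phi_N[\sgn]$ by at least $\frac12\chi\tanh(bR)$, where
$b:=2\varepsilon(1-\rme^{-\Delta})$.
\item \emph{Particle error.} Under multinomial resampling, the asymptotic variance of the
particle estimate of $\phi_N[\sgn]$ is at least $\frac12\chi^2N$.
\end{enumerate}
\end{proposition}

Without guidance, these two quantities are at most $b\rme^{-(N-1)\Delta}$ and
$(1-\rme^{-2\Delta})^{-1}$. For a concrete case, take $R=1$ and $\Delta=0.01$. The long-run cost
is at most $2$ per unit time, yet $\tanh(L/2)\ge1-2\rme^{-99}$. Thus $\chi$ stays close to one
over any practical horizon.

\section{Discussion}

For contractive proposals, the cost of guidance and the selection grid determine the worst-case
forgetting rate, and the dimension plays no role. A positive rate can be guaranteed uniformly
over fine grids exactly when the cost per unit time is below the relaxation rate of the proposals.
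Beyond that threshold, useful guarantees must use the shape of the potentials.

Our upper bounds concern bounded test functions, and the matching rates require contractive
proposals. Dissipative proposals outside this class may forget more slowly. The example uses
state potentials, as in the general framework of \citet{strasman2026}. It does not cover the
telescoping bridge weights of their experiments, for which the forward-smoothing kernels depend
only on the terminal weight.

\appendix

\section{Additional discussion}

\subsection{The Harris coefficient on long horizons}\label{app:harris}

The constants in Lemma~C.5 and Corollary~C.6 of \citet{strasman2026} satisfy, in their notation,
\[
\Gamma_{0,N}=\frac1{b_N}\prod_{k=1}^N\alpha_{k,N},\qquad
\alpha_{k,N}\ge1-\frac{\bar\varepsilon_k}2,\qquad
b_N\le\frac{\bar\varepsilon_1}{2K_1^Q},\qquad
\bar\varepsilon_k\le\sup\beta_k .
\]
Suppose that $\sup\Q_kg_k\le\omega<1$ for $1\le k<N$. This holds for a fixed Gaussian likelihood
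in the Gaussian model. Then $\sup\beta_k\le\omega^{N-1-k}$ for $k<N$, so
\[
\Gamma_{0,N}\ge K_1^Q\,\omega^{-(N-2)}\prod_{j\ge0}(1-\omega^j/2),
\]
which grows exponentially with $N$.

\subsection{Contractivity at high noise levels}

Let $p_u$ be the forward marginal at time $u$. Then
\[
\nabla^2\log p_u(x)=-\frac{I_d}{1-\rme^{-2u}}+\frac{\rme^{-2u}}{(1-\rme^{-2u})^2}\,\Sigma_u(x),
\]
where $\Sigma_u(x)$ is the conditional covariance of the clean sample. For compactly supported
data, this equals $-I_d+O(\rme^{-2u})$ as $u\to\infty$, uniformly in $x$. Hence, for
$\gamma,h\in(0,1)$, the exact-score Euler maps are $(1-\gamma h)$-Lipschitz outside a final time
window whose length does not depend on the horizon. Theorem~\ref{thm:comp} makes no assumption on
the kernels in that window.

\subsection{Related work}

\paragraph{Feynman--Kac stability on noncompact spaces.}
\citet{douc2009} obtain geometric forgetting from local Doeblin sets, a drift condition and an
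averaged lower bound on the likelihoods. \citet{whiteley2013} uses multiplicative drift to prove
stability of particle filters. Recently, \citet{delmoral2026a} proved time-uniform perturbation
bounds for confining potentials, and \citet{delmoral2026b} proved time-uniform particle bounds
for homogeneous models. These works allow other dynamics than ours. Their constants come from
local minorization, and they do not identify a worst-case rate.

\paragraph{Dimension-free estimates.}
Such estimates are known for log-concave likelihoods \citep{whiteley2021} and for Lipschitz
running costs \citep{conforti2023}. In the homogeneous self-adjoint case, \citet{aida2001} and
\citet{gross2024} bound spectral gaps of Schr\"odinger operators under integrability conditions
on the potential. Theorem~\ref{thm:comp} allows time-dependent potentials and involves them only
through the cost.

\paragraph{Origins of the tools.}
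Comparing two-point quantities with a one-dimensional model is in the spirit of
\citet{andrews2011}. The unguided case of \eqref{eq:m1} is known from reflection coupling
\citep{durmus2019}. Lemma~\ref{lem:block} uses the coupling by change of measure of
\citet{arnaudon2006}; see \citet{altschuler2023} for discrete time and \citet{bakry2015} for the
isoperimetric Harnack inequality. Slow tunneling between two wells is classical
\citep{simon1984}, as is the link between Ornstein--Uhlenbeck persistence and zeros of Hermite
functions \citep{breiman1967,uchiyama1980}. Our contribution is the guided inequality
\eqref{eq:comp} and the resulting optimality of the double well among all potentials.

\section{Notation and classical inequalities}

We write $\mu[f]=\int f\,\rmd\mu$ and $t_+=\max(t,0)$. The letter $\xi$ denotes a standard normal
variable. We use three classical facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=2pt]
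\item\label{F:iso} \emph{Gaussian isoperimetry} \citep{borell1975,sudakov1978}. If a Borel set
has standard Gaussian measure at least $\Phi(t)$, then for $r>0$ its $r$-neighborhood has measure
at least $\Phi(t+r)$.

\item\label{F:HL} \emph{Hardy--Littlewood rearrangement.} For a bounded random variable $Y\ge0$,
let $Y^*(\alpha):=\inf\{t:\PP(Y\le t)\ge\Phi(\alpha)\}$, so that
$\PP(Y\ge Y^*(\alpha))\ge\Phi(-\alpha)$. If $S$ is standard normal, with any dependence on $Y$,
and $k\ge0$ is nondecreasing, then $\E[Yk(S)]\le\E[Y^*(\xi)k(\xi)]$.

\item\label{F:PL} \emph{Pr\'ekopa--Leindler} \citep{prekopa1971}. If measurable
$f_1,f_2,f_3:\R\to[0,\infty)$ satisfy
$\sqrt{f_1(\alpha)f_2(\alpha')}\le f_3((\alpha+\alpha')/2)$ for all $\alpha,\alpha'$, then
$\sqrt{\E f_1(\xi)\,\E f_2(\xi)}\le\E f_3(\xi)$. This Gaussian form follows from the Lebesgue
form because the normal density is log-concave.
\end{enumerate}

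For $a,\sigma>0$ and $m\ge1$, define an operator on nonnegative functions on $(0,\infty)$ by
\begin{equation}\label{eq:T}
\T_m\Psi(z):=\E\Big[\Psi(\zeta)\big(1-\rme^{-2az\zeta/\sigma^2}\big)^m;\ \zeta>0\Big],
\qquad\zeta=az+\sigma\xi,\quad z>0 .
\end{equation}
We extend these functions by zero to $(-\infty,0]$. If $\Psi$ is nondecreasing with values in
$[0,1]$, so is $\T_m\Psi$, because the integrand is nondecreasing in $z$ for each $\xi$.

\section{Proof of the scalar comparison}\label{app:comp}

\subsection{Two properties of Euler blocks}

\begin{lemma}\label{lem:block}
Let $\Q$ be an Euler block with parameters $(a,\sigma)$. Let $x\ne y$, $\ell:=a\|x-y\|/\sigma$
and $p:=\rmd\Q(y,\cdot)/\rmd\Q(x,\cdot)$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item There are $X\sim\Q(x,\cdot)$ and a standard normal $S$ such that
$p(X)=\E[\rme^{-\ell S-\ell^2/2}\mid X]$.
\item If Borel sets $A,B$ satisfy $\Q(x,A)\ge\Phi(-\alpha)$ and $\Q(y,B)\ge\Phi(-\alpha')$, then
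$\operatorname{dist}(A,B)\le\sigma(\alpha+\alpha'+\ell)_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both measures have positive densities, so $p$ is well defined and positive.

(i) With the notation of \eqref{eq:block}, put
\[
\ell_j:=\frac{\ell A_j\sigma_j}{\sigma},\qquad r_j:=\frac1{A_j}\sum_{i>j}A_i\sigma_i\ell_i .
\]
Then $\sum_j\ell_j^2=\ell^2$, $r_0=\|x-y\|$, $r_J=0$, $r_j>0$ for $j<J$, and
$r_j=a_jr_{j-1}-\sigma_j\ell_j$. Let $\xi_j\sim\mathcal N(0,I_d)$ and
$\xi_j'\sim\mathcal N(0,1)$ be independent. Starting from $X_0=x$ and $Y_0=y$, set
\begin{gather*}
X_j=F_j(X_{j-1})+\sigma_j\xi_j,\qquad Y_j=F_j(Y_{j-1})+\sigma_j(\xi_j+w_j),\\
w_j:=\ell_j\,\frac{F_j(X_{j-1})-F_j(Y_{j-1})}{a_jr_{j-1}} .
\end{gather*}
We have $X_j-Y_j=\{F_j(X_{j-1})-F_j(Y_{j-1})\}\,r_j/(a_jr_{j-1})$. By induction,
$\|w_j\|\le\ell_j$ and $\|X_j-Y_j\|\le r_j$. In particular $X:=X_J=Y_J$. Define
\[
\ell S:=\sum_{j=1}^J\Big(\langle w_j,\xi_j\rangle+\sqrt{\ell_j^2-\|w_j\|^2}\;\xi_j'\Big).
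\]
Given the past, the $j$th term has law $\mathcal N(0,\ell_j^2)$, so $S$ is standard normal. Under
the probability with density $\rme^{-\ell S-\ell^2/2}$, the conditional law of $\xi_j$ given the
past is $\mathcal N(-w_j,I_d)$. The vectors $\xi_j+w_j$ are then independent standard normal, and
$X=Y_J$ has law $\Q(y,\cdot)$. This proves (i).

(ii) Write $\Q(x,B)=\Phi(t)$. By (i), and by \ref{F:HL} applied to $\un_B(X)$ and $-S$,
\[
\Phi(-\alpha')\le\Q(y,B)=\E\big[\un_B(X)\rme^{-\ell S-\ell^2/2}\big]
\le\E\big[\un_{\{\xi>-t\}}\rme^{\ell\xi-\ell^2/2}\big]=\Phi(t+\ell).
\]
Hence $\Q(x,B)\ge\Phi(-\alpha'-\ell)$. The map $\Xi:(\xi_1,\dots,\xi_J)\mapsto X_J$ is
$\sigma$-Lipschitz, since
\[
\|\Xi(\xi)-\Xi(\tilde\xi)\|\le\sum_jA_j\sigma_j\|\xi_j-\tilde\xi_j\|\le\sigma\|\xi-\tilde\xi\| .
\]
Let $r>(\alpha+\alpha'+\ell)_+$. By \ref{F:iso}, the $r$-neighborhood of $\Xi^{-1}(A)$ has measure
at least $\Phi(r-\alpha)>1-\Phi(-\alpha'-\ell)$. It therefore meets $\Xi^{-1}(B)$, which gives
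$\operatorname{dist}(A,B)\le\sigma r$.
\end{proof}

\subsection{Propagation of a two-point inequality}

Fix $m\ge1$. Let $f:\R^d\to(0,1]$ and $\varphi:\R^d\to[-1,1]$ be measurable, and let
$\Psi:\R\to[0,1]$ be nondecreasing and zero on $(-\infty,0]$. We say that $\Psi$ \emph{controls}
$(\varphi,f)$ if
\[
\Big(\frac{|\varphi(x)-\varphi(y)|}2\Big)^m\sqrt{f(x)f(y)}\le\Psi\Big(\frac{\|x-y\|}2\Big)
\qquad\text{for all }x,y\in\R^d .
\]

\begin{lemma}\label{lem:step}
Let $\Q$ be an Euler block with parameters $(a,\sigma)$. If $\Psi$ controls $(\varphi,f)$, then
$\T_m\Psi$ controls $(\Q(f\varphi)/\Q f,\ \Q f)$.
\end{lemma}

\begin{proof}
Fix $x\ne y$, let $z:=\|x-y\|/2$, and take $\ell=2az/\sigma$ and $p$ as in
Lemma~\ref{lem:block}. Let $\mu_x(\rmd w):=f(w)\Q(x,\rmd w)/\Q f(x)$, and define $\mu_y$ in the
same way. By symmetry we may assume that $\delta:=(\mu_x[\varphi]-\mu_y[\varphi])/2>0$. We must
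show that $\delta^m\sqrt{\Q f(x)\Q f(y)}\le\T_m\Psi(z)$.

\paragraph{Removing the common mass.}
With $K:=\Q f(x)/\Q f(y)$, we have $\rmd\mu_y/\rmd\mu_x=Kp$. Hence
\[
\mu_x-\mu_y=\mu^+-\mu^-,\qquad\mu^+:=(1-Kp)_+\,\mu_x,\qquad\mu^-:=(1-K^{-1}p^{-1})_+\,\mu_y .
\]
The measures $\mu^\pm$ have the same positive mass. Setting
$\lambda:=(\mu^+[\varphi]+\mu^-[\varphi])/(2\mu^+[1])$ gives
$\mu^+[\varphi-\lambda]=\mu^-[\lambda-\varphi]=\delta$. Put
$u:=f\,(\varphi-\lambda)_+^m$ and $v:=f\,(\lambda-\varphi)_+^m$. Jensen's inequality under
$\mu_x$ and under $\mu_y$ yields
\begin{equation}\label{eq:jensen}
\delta^m\Q f(x)\le\Q\big[u\,(1-Kp)_+^m\big](x),\qquad
\delta^m\Q f(y)\le\Q\big[v\,(1-K^{-1}p^{-1})_+^m\big](y).
\end{equation}
By the arithmetic--geometric mean inequality,
$(\varphi(w)-\lambda)_+(\lambda-\varphi(w'))_+\le(\varphi(w)-\varphi(w'))^2/4$. The hypothesis
therefore implies
\begin{equation}\label{eq:uv}
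\sqrt{u(w)v(w')}\le\Psi(\|w-w'\|/2)\qquad\text{for all }w,w' .
\end{equation}

\paragraph{Reduction to one dimension.}
Let $u^*$ and $v^*$ be the rearrangements, in the sense of \ref{F:HL}, of $u$ under $\Q(x,\cdot)$
and of $v$ under $\Q(y,\cdot)$. Define
\[
f_1(\alpha):=u^*(\alpha)\big(1-K\rme^{-\ell\alpha-\ell^2/2}\big)_+^m,\qquad
f_2(\alpha):=v^*(\alpha)\big(1-K^{-1}\rme^{-\ell\alpha-\ell^2/2}\big)_+^m .
\]
The function $t\mapsto(1-Kt)_+^m$ is convex. By \eqref{eq:jensen}, Lemma~\ref{lem:block}(i),
conditional Jensen and \ref{F:HL},
\[
\delta^m\Q f(x)\le\E\big[u(X)(1-K\rme^{-\ell S-\ell^2/2})_+^m\big]\le\E f_1(\xi).
\]
The same argument, with $x$ and $y$ exchanged in Lemma~\ref{lem:block}(i), gives
$\delta^m\Q f(y)\le\E f_2(\xi)$.

\paragraph{The midpoint inequality.}
Fix $\alpha,\alpha'\in\R$ and let
$\zeta:=az+\sigma(\alpha+\alpha')/2=\sigma(\alpha+\alpha'+\ell)/2$. For $t,t'\ge0$ we have
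$\sqrt{(1-t)_+(1-t')_+}\le(1-\sqrt{tt'})_+$. When this is applied to the two weights, $K$
cancels, and we obtain
\[
\sqrt{f_1(\alpha)f_2(\alpha')}\le\sqrt{u^*(\alpha)v^*(\alpha')}\,
\big(1-\rme^{-2az\zeta/\sigma^2}\big)_+^m .
\]
The right side vanishes if $\zeta\le0$. If $\zeta>0$, Lemma~\ref{lem:block}(ii) shows that the
sets $\{u\ge u^*(\alpha)\}$ and $\{v\ge v^*(\alpha')\}$ are at distance at most $2\zeta$. By
\eqref{eq:uv}, $\sqrt{u^*(\alpha)v^*(\alpha')}\le\bar\Psi(\zeta)$, where $\bar\Psi$ is the
right-continuous version of $\Psi$. Thus \ref{F:PL} applies with
\[
f_3(t):=\bar\Psi(az+\sigma t)\big(1-\rme^{-2az(az+\sigma t)/\sigma^2}\big)_+^m .
\]
Since $\bar\Psi=\Psi$ outside a countable set, $\E f_3(\xi)=\T_m\Psi(z)$. This proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}

Let $|\psi|\le1$ and $\varphi_k:=\G_{k:N}\psi$. Then
\[
\varphi_{k-1}=\frac{\Q_k(\beta_k\varphi_k)}{\Q_k\beta_k},\qquad
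\beta_{k-1}=g_{k-1}\Q_k\beta_k\le\Q_k\beta_k .
\]
The function $\Psi_n:=\un_{(0,\infty)}$ controls $(\varphi_n,\beta_n)$. Let
$\Psi_{k-1}:=\T_m\Psi_k$, using the parameters of $\Q_k$. By Lemma~\ref{lem:step} and backward
induction, $\Psi_0$ controls $(\varphi_0,\beta_0)$. The product in \eqref{eq:comp} vanishes unless
$Z_0,\dots,Z_n$ are all positive, so its expectation is $\Psi_0(Z_0)$. Taking the supremum over
$\psi$ proves \eqref{eq:comp}.

For \eqref{eq:m1}, let $\mathsf q$ be the density of \eqref{eq:AR}. Since
$2a/\sigma^2=1/\sinh\Delta$,
\begin{equation}\label{eq:reflect}
\mathsf q(z,-z')=\rme^{-zz'/\sinh\Delta}\,\mathsf q(z,z').
\end{equation}
Thus $\T_1$ has kernel $\mathsf q(z,z')-\mathsf q(z,-z')$ on $(0,\infty)$, and acts as
\eqref{eq:AR} acts on odd functions. Hence $\T_1^N1(z)=\Q^N\sgn(z)=U(z,T)$. \qed

\section{The double well}\label{app:well}

\subsection{Proof of Proposition~\ref{prop:well}}

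The sum $\mathsf q(x,x')+\mathsf q(x,-x')$ depends only on $|x|$ and $|x'|$. By
\eqref{eq:reflect}, given $X_0$ and $|X_1|,\dots,|X_n|$, the signs $\sgn(X_{j-1}X_j)$,
$1\le j\le n$, are therefore independent, with means $\tanh(|X_{j-1}X_j|/(2\sinh\Delta))$. Also,
$\E[\sgn X_N\mid X_0,\dots,X_n]=\sgn(X_n)\,U(|X_n|,(N-n)\Delta)$. For $0\le k\le n$ it follows
that
\begin{equation}\label{eq:signs}
\E\big[\sgn(X_kX_N)\,\big|\,X_0,|X_1|,\dots,|X_n|\big]
=U\big(|X_n|,(N-n)\Delta\big)\prod_{j=k+1}^n\tanh\Big(\frac{|X_{j-1}X_j|}{2\sinh\Delta}\Big).
\end{equation}
The product of the potentials is a function of $|X_1|,\dots,|X_n|$, so \eqref{eq:signs} also holds
under the tilted path law. When $\eta=0$, that law is carried by $\{|X_1|,\dots,|X_n|\ge R\}$.
By symmetry, $D_N(1,-1)\ge\G_{0:N}\sgn(1)$, and \eqref{eq:signs} with $k=0$ gives
\eqref{eq:wellmem}. Finally,
$\beta_0(-1)=\beta_0(1)\ge\PP(X_1,\dots,X_n\ge R\mid X_0=1)$, which is \eqref{eq:wellcost}. \qed

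\subsection{Proof of Proposition~\ref{prop:errors}}

Let $\QQ$ be the tilted path law. It is invariant under a global change of sign. The expectations
under $\QQ$ below are ratios of polynomials in $\eta$, and are continuous at $\eta=0$.

(i) The perturbed drift in the first block is $-x+2\varepsilon$. Since $g_0\equiv1$, the only
effect on the flow is that $\phi_1$ becomes $\mathcal N(b,1)$, whose density with respect to
$\mathcal N(0,1)$ is proportional to $\rme^{bx}$. By symmetry, the perturbed value of
$\phi_N[\sgn]$ is
\[
\frac{\QQ[\rme^{bX_1}\sgn X_N]}{\QQ[\rme^{bX_1}]}
=\frac{\QQ[\sinh(b|X_1|)\sgn(X_1X_N)]}{\QQ[\cosh(b|X_1|)]} .
\]
At $\eta=0$, this is at least $\chi\tanh(bR)$ by \eqref{eq:signs}.

(ii) Let $\phi_N^M$ be the empirical measure of $M$ particles. For positive bounded potentials,
multinomial resampling and bounded $\psi$, the variable $\sqrt M(\phi_N^M-\phi_N)[\psi]$ converges
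in law to a centered normal variable with variance
\[
\sum_{k=0}^N\frac{\phi_k\big[\beta_k^2\,(\G_{k:N}\psi-\phi_N[\psi])^2\big]}{\phi_k[\beta_k]^2}
\]
\citep[Chapter~9]{delmoral2004}. Take $\psi=\sgn$. By Cauchy--Schwarz, the $k$th term is at least
\[
\Big(\frac{\phi_k[\beta_k\,\psi\,\G_{k:N}\psi]}{\phi_k[\beta_k]}\Big)^2=\QQ[\sgn(X_kX_N)]^2 .
\]
At $\eta=0$, this is at least $\chi^2$ for $1\le k<N$ by \eqref{eq:signs}, and it equals one for
$k=N$. Continuity in $\eta$ concludes both parts. \qed

\section{Worst-case rates}\label{app:rates}

Throughout this section, $\T_m$ has parameters $a=\rme^{-\Delta}$ and $\sigma^2=1-a^2$.

\begin{lemma}\label{lem:lyap}
If $W\ge1$ and $\T_mW\le\rme^{-\lambda}W$ on $(0,\infty)$, then
$\worst_N(c,\Delta)^m\le W(1)\,\rme^{-(\lambda-c)N}$.
\end{lemma}

\begin{proof}
The function $\T_m^N1$ is nondecreasing. Theorem~\ref{thm:comp} therefore gives
$\worst_N(c,\Delta)^m\le\rme^{cN}\,\T_m^N1(1)$, and
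$\T_m^N1\le\T_m^NW\le\rme^{-\lambda N}W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

The constants $C_i$ and $B$ below are positive and depend only on $\Delta$. We always relate $R$
and $L$ by $L=R^2/\sinh\Delta$, and we take $c$ large enough that $R,L\ge1$. Note that
$(1-a)^2/(2\sigma^2)=\kappa/\sinh\Delta$.

\paragraph{Lower bound.}
Let $I:=[R,R+1/R]$. For $x,x'\in I$ we have $|x'-ax|\le(1-a)R+1/R$, and so
$(x'-ax)^2\le(1-a)^2R^2+3$. The kernel \eqref{eq:AR} thus satisfies
\[
\inf_{x\in I}\Q(x,I)\ge\rme^{-C_1}L^{-1/2}\rme^{-\kappa L},\qquad\Q(1,I)\ge\rme^{-C_1L}.
\]
By \eqref{eq:wellcost} with $n=N-1$,
\[
\cost_N(1,-1)\le C_1L+N\big(\kappa L+\tfrac12\log L+C_1\big).
\]
Choose $\kappa L=c-\frac12\log c-B$. Then $L\le c/\kappa\le N/\kappa$, so the cost is at most
$N(c-B+C_2)$, with $C_2$ independent of $B$. Take $B=C_2$.

For large $c$, the first and last factors in \eqref{eq:wellmem} have product at least $1/2$.
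Moreover,
\begin{equation}\label{eq:tanh}
-\log\tanh(L/2)=2\operatorname{artanh}(\rme^{-L})\le3\rme^{-L}\qquad\text{for }L\ge1 .
\end{equation}
Since $\rme^{-L}=\rme^{B/\kappa}r(c)$, the lower bound in \eqref{eq:fixed} follows.

\paragraph{Upper bound.}
Take $m=\rme^L$ and $W(z)=\rme^{z^2/4}$. Expanding the square gives
\[
\frac{(z'-az)^2}{2\sigma^2}=\frac{\coth\Delta}4\,(z-z')^2+\kappa\,\frac{zz'}{\sinh\Delta}
+\frac{z'^2-z^2}4 .
\]
For $t>0$ we have $\rme^{-\kappa t}(1-\rme^{-t})^m\le\rme^{-\kappa L}\vartheta(t-L)$, where
$\vartheta(u):=\exp(-\kappa u-\rme^{-u})$. The function $\vartheta$ is bounded and integrable, and
it decays faster than any exponential at $-\infty$. Since $\coth\Delta\ge1$,
\[
\frac{\T_mW(z)}{W(z)}\le\frac{\rme^{-\kappa L}}{\sqrt{2\pi}\,\sigma}
\int_0^\infty\rme^{-(z-z')^2/4}\,\vartheta\Big(\frac{zz'}{\sinh\Delta}-L\Big)\,\rmd z' .
\]
We claim that the integral is at most $C_3/R$ for every $z>0$.
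\begin{itemize}[leftmargin=*,itemsep=1pt]
\item If $z\ge R/2$, drop the Gaussian factor. The remaining integral is at most
$z^{-1}\sinh\Delta\int_\R\vartheta$.
\item If $z<R/2$, split the integral at $z'=R$. For $z'\le R$, the argument of $\vartheta$ is at
most $-L/2$, so $\vartheta=O(1/R)$ there, and the Gaussian factor is integrable. For $z'>R$ we
have $z'-z>R/2$, so the Gaussian factor has integral $O(1/R)$, and $\vartheta$ is bounded.
\end{itemize}
Hence $\T_mW\le C_4L^{-1/2}\rme^{-\kappa L}W$.

Now choose $\kappa L=c-\frac12\log c+B$. Then $L\ge c/(2\kappa)$, and
\[
C_4L^{-1/2}\rme^{-\kappa L}\le C_4\sqrt{2\kappa}\,\rme^{-c-B}\le\rme^{-c-1}
\]
for $B$ large enough. Lemma~\ref{lem:lyap} gives
$\worst_N(c,\Delta)^m\le\rme^{1/4-N}\le\rme^{-N/2}$. Since $1/m=\rme^{-B/\kappa}r(c)$, this is the
upper bound in \eqref{eq:fixed}.

\paragraph{The threshold.}
For fixed $u\in\R$ and $c=\kappa\log N+\frac12\log\log N+u$, we have
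$Nr(c)\to\kappa^{1/(2\kappa)}\rme^{-u/\kappa}$. By \eqref{eq:fixed}, the lower limit of
$\worst_N(c,\Delta)$ is positive for each $u$, and its upper limit tends to zero as
$u\to-\infty$. The last assertion follows because $\worst_N$ is nondecreasing in $c$. \qed

\subsection{Proof of Theorem~\ref{thm:fine}}

The largest zero $R_\mu$ is continuous and strictly increasing in $\mu\ge1$; see
\citet{elbert1999}, whose normalization differs from ours by a factor $\sqrt2$ in the variable.
On $(R_\mu,\infty)$ the function $H_\mu$ is positive, and it grows polynomially together with its
derivatives. Let $(\Omega_t)$ be the Ornstein--Uhlenbeck process with generator
$\mathcal Lf=f''-zf'$. Its transition over a time $\Delta$ is \eqref{eq:AR}.

\paragraph{Cost of the double well.}
Let $\mu>1$, let $\tau$ be the hitting time of $R_\mu$, and let $z=R_\mu+1$. The process
$\rme^{\mu(t\wedge\tau)}H_\mu(\Omega_{t\wedge\tau})$ is a martingale. The moments of $\Omega_t$
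are bounded in $t$, so H\"older's inequality gives, for every $p>1$,
\[
\rme^{-\mu t}H_\mu(z)=\E_z[H_\mu(\Omega_t);\,\tau>t]\le C_{p,\mu}\,\PP_z(\tau>t)^{1-1/p}.
\]
Hence $\PP_z(\tau>t)\ge\rme^{-\mu t-o(t)}$. This probability is nondecreasing in the starting
point, and $\PP(X_1\ge z\mid X_0=1)>0$. By \eqref{eq:wellcost}, at fixed $\Delta$ the double well
with $R=R_\mu$ satisfies
\begin{equation}\label{eq:persist}
\cost_N(1,-1)\le\mu n\Delta+o(n)\qquad\text{as }n\to\infty .
\end{equation}

\paragraph{Proof of (i).}
We have $U(1,T)\le2\rme^{-T}$, so \eqref{eq:m1} gives $\rho_\Delta(\nu)\ge1-\nu$. For $\nu=0$, the
unguided Gaussian model gives equality.

For $0<\nu\le1$, choose $0<s<\nu$ and $1<\mu<\nu/s$, and take $R=R_\mu$ and
$n=\lfloor sN\rfloor$. By \eqref{eq:persist}, the cost is at most $\nu\Delta N$ for large $N$.
Since $\rme^tU(R,t)$ has a positive limit as $t\to\infty$, \eqref{eq:wellmem} and
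\eqref{eq:tanh} give, for small $\Delta$,
\[
\rho_\Delta(\nu)\le1-s+3\Delta^{-1}\rme^{-R_\mu^2/\sinh\Delta}.
\]
Let $\Delta\to0$, and then $s\uparrow\nu$.

\paragraph{Proof of (ii): upper bound on the rate.}
Choose $1<\mu<\nu$, and take $R=R_\mu$ and $n=N-1$. The same three estimates give
$\rho_\Delta(\nu)\le3\Delta^{-1}\rme^{-R_\mu^2/\sinh\Delta}$ for small $\Delta$. Letting
$\Delta\to0$ and then $\mu\uparrow\nu$ yields
$\limsup_{\Delta\to0}\Delta\log\rho_\Delta(\nu)\le-R_\nu^2$.

\paragraph{Proof of (ii): lower bound on the rate.}
Fix $\nu<\mu'<\mu$ and $R_\mu<b_1<b_2<R$, and set $m:=\rme^{R^2/\Delta}$. Choose $W\in C^2(\R)$
with $W\ge1$, constant on $(-\infty,0]$, and equal to a positive multiple of $H_\mu$ on
$[b_1,\infty)$. Then $\mathcal LW\le-\mu W+C\un_{(-\infty,b_1]}$ for some $C$. Neither $W$ nor $C$
depends on $\Delta$.

For $z\ge b_2$, Dynkin's formula gives
\[
\T_mW(z)\le\E_zW(\Omega_\Delta)
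\le\rme^{-\mu\Delta}W(z)+C\Delta\sup_{t\le\Delta}\PP_{b_2}(\Omega_t\le b_1).
\]
The supremum tends to zero as $\Delta\to0$. Since $W\ge1$, the right side is at most
$\rme^{-\mu'\Delta}W(z)$ for small $\Delta$, uniformly in $z\ge b_2$.

For $0<z<b_2$ and $0<z'\le R$, the inequality $\sinh\Delta\ge\Delta$ gives
$(1-\rme^{-zz'/\sinh\Delta})^m\le\exp\{-\rme^{R(R-b_2)/\Delta}\}$. Therefore
\[
\T_mW(z)\le\exp\{-\rme^{R(R-b_2)/\Delta}\}\,\sup_{[0,R]}W
+\E_z[W(\Omega_\Delta);\,\Omega_\Delta>R].
\]
Both terms tend to zero uniformly in $z\in(0,b_2)$, the second by Cauchy--Schwarz and the
polynomial growth of $W$.

Thus $\T_mW\le\rme^{-\mu'\Delta}W$ on $(0,\infty)$ for all small $\Delta$. By
Lemma~\ref{lem:lyap},
\[
\rho_\Delta(\nu)\ge(\mu'-\nu)\,\rme^{-R^2/\Delta}.
\]
Letting $\Delta\to0$, then $R\downarrow R_\mu$ and $\mu\downarrow\nu$, gives
$\liminf_{\Delta\to0}\Delta\log\rho_\Delta(\nu)\ge-R_\nu^2$. \qed

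\subsection{Proof of Corollary~\ref{cor:form}}

(i) Let $w(x):=(1+\|x\|^2)/\beta_0(x)$. The arithmetic--geometric mean inequality gives
\[
\frac{2\|x\|}{\sqrt{\beta_0(x)\beta_0(y)}}\le\frac{\|x\|^2}{\beta_0(x)}+\frac1{\beta_0(y)},
\]
and the same holds with $x$ and $y$ exchanged. By \eqref{eq:m1} and
$2\Phi(t)-1\le2t/\sqrt{2\pi}$,
\[
2D_N(x,y)\le\frac{w(x)+w(y)}{\sqrt{2\pi(\rme^{2T}-1)}} .
\]
Write the Jordan decomposition as $\mu_1-\mu_2=t(\pi^+-\pi^-)$, with $\pi^\pm$ probability
measures. Integrating against $t\,\pi^+(\rmd x)\pi^-(\rmd y)$ proves the claim.

(ii) Suppose that $\rho\le\min(q,1)$. Since $\cost_N\ge0$, \eqref{eq:m1} gives
\[
D_N\le\min\big(1,2\rme^{\cost_N-T}\big)\le\big(2\rme^{\cost_N-T}\big)^\rho
\le2\rme^{q\,\cost_N-\rho T}.
\]
Conversely, the stated bound implies $\rho_\Delta(\nu)\ge\rho-q\nu$ for all $\Delta$ and $\nu$.
Theorem~\ref{thm:fine}(i) with $\nu=0$ gives $\rho\le1$, and with $\nu=1$ it gives $\rho\le q$.
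\qed

\end{document}
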